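# Caustics and low lying eigenvalues of the planar Bouncy Particle Sampler generator with degenerate refreshment in the small temperature regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Morse potential and a refreshment function bounded away from zero, Guillin and Nectoux proved that the generator of the Bouncy Particle Sampler has one exponentially small eigenvalue per local minimum. These eigenvalues are real and their spectral projections are bounded. We determine how far the lower bound on the refreshment can be relaxed on the two-dimensional torus. We assume that the refreshment function is continuous, independent of the temperature, positive at the critical points, and that it satisfies a geometric control condition. The count by local minima then remains valid if and only if no level curve is a common billiard caustic of an adjacent, unrefreshed band of level curves. If no such caustic is an ellipse, each one adds exactly two small eigenvalues, with an explicit Arrhenius exponent. An elliptic caustic creates exponentially small essential spectrum. Finally, we construct a smooth example with a single local minimum in which the spectral gap is attained at two non-real eigenvalues with exponentially large spectral projections.

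**Keywords.** Piecewise Deterministic Markov Processes, metastability, billiard caustics, PT-symmetry, semiclassical analysis.

**AMS classification.** 35P15, 35P20, 35Q82, 37C83, 60J25.

## 1 Introduction and main results

### 1.1 Purpose and setting of this work

#### 1.1.1 Purpose

The Bouncy Particle Sampler (BPS) [3] is a Markov process designed to sample the Gibbs measure proportional to $e^{-2U/h}dx$. A particle flies along straight lines and is reflected at random times off the level sets of $U$. Its velocity is also redrawn at a rate governed by a refreshment function $\lambda_r$.

Let $U$ be a Morse function on a torus, with $m_0$ local minima, and assume that $\inf\lambda_r>0$. Guillin and Nectoux [6, Theorems 1 and 2] showed that for small $h$, the spectrum of the rescaled generator $\mathsf P_h$ in a half-plane $\{\operatorname{Re}z\le\alpha h^2\}$ consists of $m_0$ exponentially small eigenvalues. These are real, and their spectral projections are bounded uniformly in $h$. Le Peutrec, Michel and Nectoux [10] observed that in dimension one it is enough for $\lambda_r$ to be positive at the critical points of $U$. They also obtained Eyring–Kramers formulas in that case.

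We show that in dimension two this weaker hypothesis is not enough: the count, the reality and the bound on the projections can all fail. The reason is geometric. Suppose that a band of level curves has a common caustic. A particle which circles the caustic cannot cross it without first climbing to the top of the band. The two directions of rotation are then metastable states, although the band contains no critical point. Under a geometric control condition, we prove that this is the only obstruction at the exponential scale, and we compute its effect on the spectrum.

Let us mention some related works. Without refreshment, the BPS is reducible for an isotropic Gaussian target [3], which corresponds to circular caustics. Our caustics need no symmetry and can have any shape of positive curvature. The motion of the BPS along level sets at small temperature is studied in [1]. Degenerate collision rates at fixed temperature are treated in [7] for linear Boltzmann equations. The reality of small eigenvalues was derived from PT-symmetry in [8], and this is the argument used in [6]. Bony and Michel [2] constructed irreversible diffusions with a non-real spectral gap. In our example, non-real eigenvalues occur with a single local minimum and in spite of PT-symmetry.

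Our results concern the BPS in dimension two and are at the exponential scale. We obtain neither prefactors nor a polynomial separation from the rest of the spectrum.

#### 1.1.2 Some notations

Let $\mathsf M=\mathbb R^2/\mathbb Z^2$, let $\mathsf V$ be the unit circle with uniform probability $\nu$, and let $\mathsf E=\mathsf M\times\mathsf V$. Functions on $\mathsf M$ are also viewed as periodic functions on the plane. We set
$$\varepsilon=e^{-2/h},\qquad \Omega_b=\{U<b\}\times\mathsf V,\qquad \mathbf n(\varphi)=(\cos\varphi,\sin\varphi),\qquad \mathbf t=\mathbf n'.$$
We write $|f|_R$ for the norm of $L^2(R,dx\,d\nu)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, applied to functions, refer to $L^2(\mathsf E,\mu)$ with $d\mu=\varepsilon^{U}dx\,d\nu$. Constants $C$ do not depend on $h$.

#### 1.1.3 The Bouncy Particle Sampler process generator

Let $B_x$ be the reflection across $\nabla U(x)^\perp$, with $B_x=I$ at critical points. Set $\mathsf Bf(x,v)=f(x,B_xv)$, $\mathsf Xf(x,v)=f(x,-v)$ and $\pi_vf=\int f\,d\nu$. The operator of [6] is
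$$\mathsf P_h=-v\cdot(h\nabla+\nabla U)+2(v\cdot\nabla U)_+(I-\mathsf B)+\lambda_r(I-\pi_v)$$
on $L^2(\mathsf E,dx\,d\nu)$, with domain $\{f\in L^2: v\cdot\nabla f\in L^2\}$. In the proofs we use the unitarily equivalent operator
$$A=e^{U/h}\mathsf P_he^{-U/h}=-hv\cdot\nabla+2(v\cdot\nabla U)_+(I-\mathsf B)+\lambda_r(I-\pi_v)$$
on $L^2(\mu)$. It is m-accretive, it has the PT-symmetry $A^*=\mathsf XA\mathsf X$, and
$$\mathcal D(f):=\operatorname{Re}\langle f,Af\rangle=\int\Big(\tfrac12|v\cdot\nabla U|\,|f-\mathsf Bf|^2+\lambda_r|f-\pi_vf|^2\Big)d\mu .$$
See [6, Lemma 5, Proposition 6 and (38)], whose proofs only need $\lambda_r$ bounded and nonnegative. Moreover $e^{-tA}f=\mathbb E f(Z_t)$, where $Z$ flies with velocity $hv$, bounces at rate $2(v\cdot\nabla U)_+$, and is refreshed at rate $\lambda_r$.

#### 1.1.4 The string construction

Let $\Gamma\subset\mathbb R^2$ be a smooth closed convex curve, bounding a compact set $\Delta$ with support function $p$. We call $\Gamma$ an *oval* if its curvature $\kappa$ is positive. Its *string function* is the convex function
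$$Q(x)=\int_0^{2\pi}\big(x\cdot\mathbf n(\varphi)-p(\varphi)\big)_+d\varphi .$$
By Cauchy's formula, $Q(x)$ is the perimeter of the convex hull of $\Delta\cup\{x\}$ minus that of $\Delta$. The level curves of $Q$ are the classical billiard tables having $\Gamma$ as a caustic [14].

For $x\notin\Delta$, the integrand is positive on an arc $(\alpha,\beta)$, and $\nabla Q=\mathbf t(\alpha)-\mathbf t(\beta)$. The set $\Delta$ is seen from $x$ under the angle $2\omega=\pi-(\beta-\alpha)$, which is bisected by $-\nabla Q$. For an oval, $Q$ is smooth outside $\Delta$, and analytic there if $\Gamma$ is analytic.

Let $\xi$ be the oriented angle from $\nabla Q(x)$ to $v$. We say that $(x,v)$ has *type* $\pm$ if $\omega<\pm\xi<\pi-\omega$. This means that the line $x+\mathbb Rv$ misses $\Delta$, and the sign is the direction of rotation around $\Delta$. If $\vartheta$ is the oriented angle from $\nabla Q(x)$ to $\nabla U(x)\neq0$, then $B_x$ acts by
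$$\xi\mapsto\pi+2\vartheta-\xi .\tag{1}$$
In particular it preserves both types when $\vartheta=0$.

The next lemma is a form of the known regularity of the string construction (compare [5, Theorem 1.3]). We include a proof in Appendix A.

**Lemma 1.** *Near a point of $\Gamma$ where $\kappa>0$, the function $Q^{2/3}$ extends smoothly from the exterior of $\Delta$ across $\Gamma$. On $\Gamma$, its gradient has norm $c_0\kappa^{1/3}$, where $c_0>0$ is universal.*

### 1.2 Assumptions and main results

The functions $U$ and $\lambda_r$ do not depend on $h$. The following assumptions are in force throughout.

**Assumption (Morse).** *$U$ is a $C^\infty$ Morse function on $\mathsf M$, and $m_0$ is its number of local minima.*

**Assumption (R).** *$\lambda_r$ is continuous, nonnegative, and positive at every critical point of $U$. There is no closed geodesic of $\mathsf M$ on which $U$ is constant and $\lambda_r$ vanishes identically.*

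The last condition is a geometric control condition, as in [7]. Near such a geodesic, particles would fly for an arbitrarily long time without any jump, even for fixed $h$.

**Caustics.** An oval $\Gamma$, considered modulo $\mathbb Z^2$, is a *caustic* if for some $q>0$,
$$\lambda_r=0\ \text{ and }\ \nabla U\text{ is a positive multiple of }\nabla Q\quad\text{on }\{0<Q<q\}.$$
The largest such set is the *collar* of $\Gamma$. By (R), its closure contains no critical point, so it is bounded. Its outer boundary is a component of a level set of the periodic function $U$, so the collar embeds in $\mathsf M$. Let $(a_\Gamma,b_\Gamma)$ be the range of $U$ on the collar. By Lemma 1, every oval contained in the open unit square is a caustic for some smooth pair $(U,\lambda_r)$ satisfying our assumptions.

**Traps.** A *trap* is one of the following subsets $T$ of $\mathsf E$. Each has a bottom $a_T=\inf_TU$, a top $b_T$, and a *depth* $b_T-a_T$.

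- Order the local minima by increasing value of $U$, breaking ties arbitrarily. For a local minimum $m$, let $b_T\le\infty$ be the largest level such that the component of $\{U<b_T\}$ containing $m$ contains no earlier minimum. The *well* of $m$ is this component times $\mathsf V$. Its bottom is $U(m)$.
- A caustic $\Gamma$ gives two traps $T_\Gamma^\pm$, made of the points of type $\pm$ over its collar. Their bottom is $a_\Gamma$ and their top is $b_\Gamma$. We also call $b_\Gamma-a_\Gamma$ the depth of $\Gamma$.

Let $N(\ell)$ be the number of traps of depth larger than $\ell$. Let $\ell_*$ be the supremum of the depths of the caustics which are ellipses (circles included), with $\ell_*=0$ if there is none.

**Theorem 1.** *Assume (Morse) and (R). For every $\ell>\ell_*$, $N(\ell)$ is finite. If moreover $\ell$ is not the depth of a trap, the following holds for all $h$ small enough.*

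1. *The spectrum of $\mathsf P_h$ in $\{\operatorname{Re}z\le e^{-2\ell/h}\}$ consists of exactly $N(\ell)$ eigenvalues, counted with algebraic multiplicity. They have modulus less than $e^{-2\ell/h}$.*
2. *If $\Pi$ is the associated spectral projection, then $\|e^{-t\mathsf P_h}(I-\Pi)\|\le C\exp(-te^{-2\ell/h})$ for all $t\ge0$.*
3. *If no caustic has depth larger than $\ell$, these eigenvalues are real and semisimple, and their spectral projections are bounded uniformly in $h$.*

Let $\infty=\ell_1>\ell_2\ge\ell_3\ge\dots$ be the depths larger than $\ell_*$, and label the small eigenvalues $\lambda_j$ by increasing real part. Varying $\ell$ in Theorem 1 gives the Arrhenius law
$$\lim_{h\to0}h\log\operatorname{Re}\lambda_j=\lim_{h\to0}h\log|\lambda_j|=-2\ell_j\qquad(j\ge2).\tag{2}$$
The threshold $\ell_*$ is optimal.

**Theorem 2.** *Assume (Morse) and (R), and let $0<\ell<\ell_*$. For all $h$ small enough, there is $z$ with $|z|<e^{-2\ell/h}$ such that $\mathsf P_h-z$ is not a Fredholm operator.*

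These two theorems immediately give the following characterization.

**Corollary 2.** *Under (Morse) and (R), the following are equivalent.*

1. *For every small enough $\ell>0$ and all $h<h_0(\ell)$, the spectrum of $\mathsf P_h$ in $\{\operatorname{Re}z\le e^{-2\ell/h}\}$ consists of $m_0$ eigenvalues, counted with algebraic multiplicity.*
2. *There is no caustic.*

**Remark 3.** There is no caustic if $\{\lambda_r>0\}$ is dense, or if $U$ is real analytic. In the second case, $\det(\nabla U,\nabla Q)$ would vanish on the whole exterior of $\Delta$. Then $U$ would be a function of $Q$ there, and its critical points would not be isolated.

Our last result shows that item 3 of Theorem 1 can fail in the presence of a caustic.

**Theorem 3.** *There are smooth functions $U$ and $\lambda_r$ satisfying (Morse) and (R), with $m_0=1$, and a constant $c>0$, such that the following holds for all $h$ small enough. The spectrum of $\mathsf P_h$ in $\{\operatorname{Re}z\le e^{-c/h}\}$ consists of three simple eigenvalues $0,\lambda_h,\overline{\lambda_h}$, and*
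$$\lambda_h\notin\mathbb R,\qquad|\lambda_h|\le e^{-1/h},\qquad\|\Pi_{\lambda_h}\|\ge e^{1/(5h)},$$
*where $\Pi_{\lambda_h}$ is the spectral projection of $\lambda_h$. The zero set of $\lambda_r$ can be taken inside an arbitrarily small disc.*

## 2 Invariant sets

A set $K\subset\Omega_b$ is *$b$-invariant* if, for every $(x,v)\in K$:

- $(x+sv,v)\in K$ whenever $s\in\mathbb R$ and $U<b$ on the segment $[x,x+sv]$;
- $(x,B_xv)\in K$;
- $\{x\}\times\mathsf V\subset K$ if $\lambda_r(x)>0$.

This property is preserved by unions, intersections, and by complements and closures in $\Omega_b$. If $T$ is a trap and $b\le b_T$, then $T\cap\Omega_b$ is $b$-invariant. For $T_\Gamma^\pm$ this follows from (1).

**Proposition 4.** *Let $K$ be $b$-invariant and closed in $\Omega_b$, and let $U$ attain its minimum over $K$ at $(x_0,v_0)$. Then either $x_0$ is a local minimum of $U$, or $x_0$ lies on a caustic $\Gamma$ with $b_\Gamma\ge b$ and $v_0$ is tangent to $\Gamma$.*

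*Proof.* Set $a=U(x_0)$ and assume that $x_0$ is not a local minimum.

**Step 1. $K$ contains a closed level curve.** If $(x,v)\in K$, $U(x)=a$ and $\lambda_r(x)>0$, then $K$ has points over a whole neighbourhood of $x$, so $x$ is a local minimum. Hence $\lambda_r(x_0)=0$ and $\nabla U(x_0)\ne0$. By minimality, $v_0\cdot\nabla U(x_0)=0$. Let $\Gamma$ be the component of $\{U=a,\nabla U\neq0\}$ through $x_0$.

Over the regular points of $U$, let $Y_1=v\cdot\nabla$ and let $Y_2$ be its image under the involution $(x,v)\mapsto(x,B_xv)$. The local flows of $Y_1$ and $Y_2$ preserve $K$. Since $K$ is closed, so does the flow of $Y_1+Y_2$, by the product formula. This flow commutes with the involution, so it preserves its fixed set $\{v\cdot\nabla U=0\}$. On that set it satisfies $\dot x=2v$. Therefore $K$ contains all unit tangent vectors to $\Gamma$ with the orientation of $v_0$.

No point of $\overline\Gamma$ is a local minimum, because local minima are isolated in their level sets. So $\lambda_r=0$ on $\overline\Gamma$. By (R), $\overline\Gamma$ contains no critical point, and $\Gamma$ is a simple closed curve.

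**Step 2. $\Gamma$ is convex.** Short tangent segments stay in $\{U\ge a\}$, so $\Gamma$ bends weakly towards $\{U<a\}$ everywhere. A non-contractible simple closed curve on a flat torus has total signed curvature zero. Such a $\Gamma$ would be a geodesic, which (R) excludes. So $\Gamma$ lifts to a closed convex plane curve, with $\nabla U$ pointing outwards. We lift $K$ as well. Replacing $v$ by $-v$ if necessary, we assume that the orientation is counterclockwise.

**Step 3. The collar.** Let $q_1\le\infty$ be the supremum of the $q$ such that $U<b$ on $\{0<Q\le q\}$, and let $0<Q(x)<q_1$. By convexity of $Q$, we have $U<b$ on any segment from $x$ up to its first point in $\Delta$. Two facts follow. First, $K$ contains the two tangent directions $\xi=\omega$ and $\xi=\pi-\omega$ at $x$. Second, $K$ contains no direction at $x$ whose line meets the interior of $\Delta$, since that line enters $\{U<a\}$.

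The second fact gives $\lambda_r(x)=0$, hence $\nabla U(x)\ne0$. In particular $q_1<\infty$. By (1), if $0<|\vartheta(x)|<\omega(x)$, one of the two tangent directions is reflected into a forbidden one. So $\{\vartheta=0\}$ is open and closed in the annulus $\{0<Q<q_1\}$. It is not empty, because $\vartheta\to0$ and $\omega\to\pi/2$ at $\Gamma$. Thus $\vartheta\equiv0$, and $U=G(Q)$ on the annulus with $G'>0$ and $G(q_1)=b$.

**Step 4. $\Gamma$ is an oval.** By Lemma 1, at each point of $\Gamma$ where $\kappa>0$,
$$\lim_{q\to0}\,(G(q)-a)\,q^{-2/3}=\frac{|\nabla U|}{c_0\kappa^{1/3}}.$$
So $\kappa/|\nabla U|^3$ is constant on the nonempty open set $\{\kappa>0\}$. This set is therefore closed, and equals $\Gamma$. ∎

Two points are *joined in $\Omega_b$* if they belong to the same $b$-invariant sets. They are then joined in $\Omega_{b'}$ for all $b'\ge b$. All points over a disc contained in $\{U<b,\lambda_r>0\}$ are joined, and we omit the velocity when speaking of such points.

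**Lemma 5.** *Two local minima in the same component of $\{U<b\}$ are joined in $\Omega_b$.*

*Proof.* We first claim that any $y\in\{U<c,\lambda_r>0\}$ is joined in $\Omega_c$ to a local minimum. Apply Proposition 4 to the closure of the class of $y$. In the first alternative the claim follows. In the second, the class contains a point over $\Gamma$ or its collar whose line misses the interior of $\Delta$. Such points of $\Omega_c$ form a $c$-invariant set on which $\lambda_r=0$. This set would contain $y$, which is absurd.

Suppose now that the lemma fails. Among the pairs of minima which are not joined in $\Omega_b$, choose one whose merging level $c<b$ is the lowest. Minima in a same component of $\{U<c\}$ are then joined in $\Omega_b$. By Morse theory, the components containing our two minima are linked by a chain of components of $\{U<c\}$, in which consecutive members have a common saddle point on their boundaries. A small disc around this saddle point lies in $\{U<b,\lambda_r>0\}$ and meets both members. By the claim, it is joined to a minimum in each of them. So our two minima are joined, a contradiction. ∎

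## 3 Local Poincaré inequalities

Nothing in this section depends on $h$. For $\sigma\in\mathbb R$ and $f$ with $f,\,v\cdot\nabla f\in L^2(\Omega_b)$, set
$$\mathcal E_{\sigma,b}(f)=\int_{\Omega_b}\Big(|(v\cdot\nabla+i\sigma)f|^2+|v\cdot\nabla U|\,|f-\mathsf Bf|^2+\lambda_r|f-\pi_vf|^2\Big)dx\,d\nu .$$
An open set $R\subset\Omega_b$ has *property $(\mathrm P_b)$* if there is $C$ such that, for all $\sigma$ and $f$,
$$\inf_{c\in\mathbb C}|f-c|_R^2+\min(1,\sigma^2)|f|_R^2\le C\,\mathcal E_{\sigma,b}(f).$$
This property passes to open subsets. To prove it we add a time variable, as in the space-time approach to hypocoercivity used in [11]. We use that, for $r>0$ and $g$ square integrable on a finite measure space,
$$\inf_c\int|g-c|^2+\min(1,\sigma^2)\int|g|^2\le C_r\inf_c\int_0^r\!\!\int|e^{i\sigma t}g-c|^2\,dt.\tag{3}$$
Indeed, the variance of $e^{i\sigma t}$ on $[0,r]$ is at least a constant times $\min(1,\sigma^2)$. We also use the flight inequality, valid on almost every line:
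$$|e^{i\sigma s}f(x+sv,v)-f(x,v)|^2\le s\int_0^s|(v\cdot\nabla+i\sigma)f|^2(x+s'v,v)\,ds'.\tag{4}$$

The next lemma is a variant of the orbit arguments of control theory [13]. It is proved in Appendix B.

**Lemma 6.** *Let $Y$ and $I$ be manifolds with smooth positive measures. Let $(\Theta_q)_{q\in I}$ be a smooth family of diffeomorphisms of $Y$ generating a transitive group. For every compact $Y_0\subset Y$, there are compact sets $I_1\subset I$, $Y_1\subset Y$ and a constant $C$ such that, for all $F\in L^2_{loc}(Y)$,*
$$\inf_c\int_{Y_0}|F-c|^2\le C\int_{I_1}\int_{Y_1}|F\circ\Theta_q-F|^2 .$$
*The inequality holds with the same constant for every family which is defined, and sufficiently $C^1$-close to $\Theta$, on a fixed compact neighbourhood of $I_1\times Y_1$.*

**Lemma 7.** *If $U(x_0)<b$ and $\lambda_r(x_0)>0$, then $O\times\mathsf V$ has $(\mathrm P_b)$ for every small disc $O$ centred at $x_0$.*

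*Proof.* Let $F(x,t)=e^{i\sigma t}\pi_vf(x)$. Near $x_0$, the form $\mathcal E_{\sigma,b}(f)$ controls $f-\pi_vf$. By (4), it also controls $\int|F(x+sv,t+s)-F(x,t)|^2dx\,d\nu$ there, for small $s$. The translations by $(sv,s)$ generate $\mathbb R^3$. Apply Lemma 6 to these translations and to $F(x_0+rx,rt)$, with $r$ small and fixed, and then use (3). ∎

Let now $\Gamma$ be a caustic, and let $\gamma(\alpha)$ be its point with outward normal $\mathbf n(\alpha)$. We use the coordinates
$$\Phi(\alpha,y,s)=\big(\gamma(\alpha)+y\,\mathbf n(\alpha)+s\,\mathbf t(\alpha),\ \mathbf t(\alpha)\big),\qquad 2\pi\,dx\,d\nu=d\alpha\,dy\,ds .$$
The pair $(\alpha,y)$ labels an oriented line. For small $r>0$, set
$$R_{\rm out}=\Phi(\{0<y<r,\ |s|<r\})\subset T_\Gamma^+,\qquad R_{\rm in}=\Phi(\{-r<y<0,\ |s|<r\}).$$

**Proposition 8.** *Let $\Gamma$ be a caustic which is not an ellipse, and let $a_\Gamma<b\le b_\Gamma$. For $r$ small enough, $R_{\rm out}$, $R_{\rm in}$ and their images under $v\mapsto-v$ have $(\mathrm P_b)$.*

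*Proof.* Since $\mathcal E_{-\sigma,b}(\mathsf Xf)=\mathcal E_{\sigma,b}(f)$, it suffices to treat the first two sets. Let $I$ be the interval of the $q>0$ such that $\{Q=q\}$ lies in the collar below the level $b$.

**Step 1. Reduction to billiard maps.** Let $q\in I$ and let $|y|$ be small. The line $(\alpha,y)$ leaves $\{Q\le q\}$ transversally at $s=l>0$. It is reflected there into a line $\Theta_q(\alpha,y)$, on which the reflection point has coordinate $s=-l'<0$. The billiard map $\Theta_q$ preserves $d\alpha\wedge dy$ [14]. It also preserves $\{y=0\}$, on which it induces a circle diffeomorphism $\tau_q$. Hence
$$\Theta_q(\alpha,y)=\big(\tau_q(\alpha)+O(y),\ y/\tau_q'(\alpha)+O(y^2)\big).\tag{5}$$

Set $g(\alpha,y)=f(\Phi(\alpha,y,0))$. For each compact $I_1\subset I$ there is $y_1>0$ such that
$$\int_{I_1}\int_{|y|<y_1}\big|e^{i\sigma(l+l')}g\circ\Theta_q-g\big|^2d\alpha\,dy\,dq\le C\,\mathcal E_{\sigma,b}(f).\tag{6}$$
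To see this, apply (4) to the two flights. The remaining term is $|f-\mathsf Bf|^2$ at $\Phi(\alpha,y,l)$, and $dq=(v\cdot\nabla Q)\,dl\le C|v\cdot\nabla U|\,dl$.

Let $F=e^{i\sigma t}g$, and extend $\Theta_q$ by $t\mapsto t+l+l'$. The integrand of (6) becomes $|F\circ\Theta_q-F|^2$. Put $y=\pm e^{\rho-k}$. By (5), as $k\to\infty$ the extended family converges in $C^1_{loc}$ to
$$\widetilde\Theta_q(\alpha,\rho,t)=\Big(\tau_q(\alpha),\ \rho-\log\tau_q'(\alpha),\ t+q+\int_\alpha^{\tau_q(\alpha)}\frac{d\varphi}{\kappa}\Big)\quad\text{on }\mathbb S^1\times\mathbb R^2 .$$

**Step 2. The maps $\widetilde\Theta_q$ generate a transitive group.** Write $\beta=\tau_q(\alpha)$ and $u_q(\beta)=\partial_q\tau_q(\alpha)$. Moving the reflection point along the tangent at $\gamma(\alpha)$ gives $dq=(1-\cos(\beta-\alpha))\,dl$ and $l'd\beta=\sin(\beta-\alpha)\,dl$. Thus
$$1/u_q=l'\tan\tfrac{\beta-\alpha}2,$$
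which is positive and tends to $0$ uniformly as $q\to0$. In particular the orbits on $\mathbb S^1$ are open, so the group is transitive on $\mathbb S^1$.

The maps commute with translations in $(\rho,t)$. So the stabilizer of a fibre acts on it by a subgroup $H$ of $\mathbb R^2$, which does not depend on the fibre. We must show that $H=\mathbb R^2$.

The vector field $(\partial_q\widetilde\Theta_q)\circ\widetilde\Theta_q^{-1}$ equals $(u_q,-u_q',1+u_q/\kappa)$. Fix $q_1,q_2\in I$ and $\beta$. For small $s$, the implicit function theorem gives a smooth $s'(s)$, with $s'(0)=0$, such that
$$\widetilde\Theta_{q_2+s'(s)}\,\widetilde\Theta_{q_2}^{-1}\,\widetilde\Theta_{q_1+s}\,\widetilde\Theta_{q_1}^{-1}$$
preserves the fibre over $\beta$. This yields a smooth curve in $H$ through $0$, whose velocity is $u_{q_1}(\beta)$ times
$$\Big(-\big(\log(u_{q_1}/u_{q_2})\big)'(\beta),\ \ 1/u_{q_1}(\beta)-1/u_{q_2}(\beta)\Big).\tag{7}$$
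Integrating (7) in $\beta$, with $q_2$ small, shows that the span of these vectors contains $(0,1)$.

Suppose that their first components all vanish. Then $u_q(\beta)=c(q)u(\beta)$. Since $\tau_q\to\mathrm{id}$ as $q\to0$, every $\tau_q$ is a translation in the parameter $\int d\beta/u$. Poritsky's theorem ([12, Section 7], [5, Theorem 1.7]) states that a smooth curve of positive curvature is a conic if it has a parameter in which all $\tau_q$, for small $q$, are translations. This is excluded. So $H$ contains two curves through $0$ with independent velocities. Their sum covers a neighbourhood of $0$, and $H=\mathbb R^2$.

**Step 3. Summation over the scales.** Fix the sign of $y$, and let $Y_k=\{e^{-k-1}\le\pm y\le e^{-k+1},\ 0\le t\le1\}$. Apply Lemma 6 with $Y_0=\mathbb S^1\times[-1,1]\times[0,1]$, and return to the variable $y$. For $k\ge k_0$ we obtain constants $c_k$ such that, by (6),
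$$\sum_{k\ge k_0}\int_{Y_k}|F-c_k|^2d\alpha\,dy\,dt\le C\,\mathcal E_{\sigma,b}(f).$$
Here we used that the rescaled copies of $Y_1$ have bounded overlap.

The measure of $Y_k\cap Y_{k+1}$ is of order $e^{-k}$, so $\sum e^{-k}|c_{k+1}-c_k|^2\le C\mathcal E_{\sigma,b}(f)$. Moreover,
$$e^{-k/2}|c_k-c_{k_0}|\le\sum_{k_0\le j<k}e^{-(k-j)/2}\,e^{-j/2}|c_{j+1}-c_j|.$$
Young's inequality gives $\sum e^{-k}|c_k-c_{k_0}|^2\le C\mathcal E_{\sigma,b}(f)$. So every $c_k$ can be replaced by $c_{k_0}$. By (3), the inequality $(\mathrm P_b)$ holds with $g$ on its left-hand side. We pass from $g$ to $f$ using (4) and $|e^{i\sigma s}-1|^2\le C\min(1,\sigma^2)$. ∎

**Corollary 9.** *Let $\Gamma_n$ be distinct caustics, and let $x_n\in\Gamma_n$ converge to $x_0$. Assume that $b_{\Gamma_n}\ge b>U(x_0)$ for all $n$. Then $x_0$ lies on an elliptic caustic with top at least $b$. Consequently $N(\ell)<\infty$ for $\ell>\ell_*$.*

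*Proof.* We may assume that the counterclockwise unit tangents $v_n$ at $x_n$ converge to $v_0$. The set $\bigcap_k\overline{\bigcup_{n\ge k}T^+_{\Gamma_n}\cap\Omega_b}$, with closures taken in $\Omega_b$, is $b$-invariant. The minimum of $U$ on it is attained at $(x_0,v_0)$, and $\lambda_r(x_0)=0$. By Proposition 4, $v_0$ is tangent at $x_0$ to a caustic $\Gamma$ with $b_\Gamma\ge b$.

Suppose that $\Gamma$ is not an ellipse. Its tangent lines are transversal to the level curves in its collar. So, for large $n$, $(x_n,v_n)$ belongs to one of the four open sets of Proposition 8. The indicator function of $T^+_{\Gamma_n}$ has $\mathcal E_{0,b}=0$, so it is constant almost everywhere on that set. This is false near $(x_n,v_n)$.

If infinitely many caustics had depth larger than $\ell>\ell_*$, compactness would thus produce an elliptic caustic of depth larger than $\ell_*$. ∎

## 4 Resolvent estimates on $\mathsf P_h$

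Fix $\ell>\ell_*$ which is not a depth. Choose $\eta>0$ such that $6\eta<\ell-\ell_*$ and no depth lies in $[\ell-5\eta,\ell+5\eta]$.

### 4.1 The quasi-modes

Let $T_1,\dots,T_N$ be the traps of depth larger than $\ell$, with bottoms $a_j$ and tops $b_j$. We order them so that $a_1\le\dots\le a_N$, respecting the order of the minima.

Choose an open set $R_j\subset T_j\cap\Omega_{a_j+\eta}$ with property $(\mathrm P_{a_j+\eta})$. For a well, take a small disc around its minimum, times $\mathsf V$. For $T_\Gamma^\pm$, take $R_{\rm out}$ or its image under $v\mapsto-v$.

We can arrange that $R_i\cap T_j=\emptyset$ for $i<j$. This is clear if $a_i<a_j$, or if the two traps come from the same caustic. In the remaining case, note that the closure of the projection of $T_j$ meets $\{U=a_j\}$ only along its own caustic or, for a well, only at its own minimum and at later ones.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[-\infty,-\eta]$ and $\chi=0$ on $[-\eta/2,\infty)$. Let $\mathsf G\subset D(A)$ be the space of the functions
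$$g=\sum_jc_j\,\chi(U-b_j)\mathbf 1_{T_j},\qquad\text{for which we set}\quad g'=\sum_jc_j\,\chi'(U-b_j)\mathbf 1_{T_j}.$$
Let $m_j(f)$ be the mean of $f$ over $R_j$ for $dx\,d\nu$, and put $\mathsf m(f)=\sum_j\varepsilon^{a_j}|m_j(f)|^2$. The map $(c_j)\mapsto(m_j(g))$ is triangular with unit diagonal. So $\dim\mathsf G=N$ and $|c_j|\le C\sum_{i\le j}|m_i(g)|$. It follows that
$$\|g\|^2\le C\,\mathsf m(g)\le C\varepsilon^{-\eta}\|g\|^2,\qquad\|g'\|^2\le C\varepsilon^{\ell+4\eta}\,\mathsf m(g)\le C\varepsilon^{\ell+3\eta}\|g\|^2.\tag{8}$$

We have $\mathsf X\mathsf G=\mathsf G$. By invariance of the traps, $\mathsf Bg=g$, $\mathsf Bg'=g'$, and
$$Ag=-A^*g=-h(v\cdot\nabla U)\,g'.$$
This function is odd under $\mathsf B$. Hence $A\mathsf G\perp\mathsf G$, and $\langle Ag,f\rangle=\frac12\langle Ag,f-\mathsf Bf\rangle$. With $\delta^2=\varepsilon^{\ell+2\eta}$, we get for small $h$
$$\|Ag\|\le\delta\|g\|,\qquad|\langle Ag,f\rangle|\le\delta\,\|g\|\,\mathcal D(f)^{1/2}.\tag{9}$$

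### 4.2 Semiclassical hypocoercive estimate

**Lemma 10.** *Let $a\in\mathbb R$ and $b=a+\ell-5\eta$. There is $C$ such that, for all $\sigma$ and $f\in D(A)$,*
$$|f|^2_{\Omega_a}\le C\,\mathcal E_{\sigma,b}(f)+C\sum_{j:\,a_j\le a}|m_j(f)|^2 .$$

*Proof.* Call an open set $O\subset\Omega_b$ *controlled* if $|f|_O^2$ satisfies such a bound, and call a point controlled if it has a controlled neighbourhood. The sets $R_j$ with $a_j\le a$ are controlled. A set with $(\mathrm P_b)$ which contains a controlled point is controlled.

The controlled points form an open $b$-invariant set. For flights this follows from (4), and for refreshments from Lemma 7. For reflections with $v\cdot\nabla U\neq0$ it follows from the second term of $\mathcal E_{\sigma,b}$, and the other reflections are trivial.

By compactness, it suffices to show that all points with $U\le a$ are controlled. If not, apply Proposition 4 to the set of uncontrolled points, at a lowest point $(x_0,v_0)$.

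Suppose that $x_0$ is a local minimum. By Lemma 5, it is joined to the first minimum of its component of $\{U<b\}$. The well of that minimum has bottom at most $a$ and top at least $b$, so it is some $T_j$ with $a_j\le a$. Hence $(x_0,v_0)$ is controlled, a contradiction.

Otherwise $v_0$ is tangent to a caustic $\Gamma$ with $a_\Gamma\le a$ and $b_\Gamma\ge b$, say counterclockwise. Since $b-a>\ell_*$, this caustic is not an ellipse, and $T_\Gamma^+$ is one of the $T_j$. So $R_{\rm out}=R_j$ is controlled. The set $R_{\rm in}$ has $(\mathrm P_b)$ and contains points with $U<U(x_0)$, so it is controlled too. These two sets cover a neighbourhood of $(x_0,v_0)$ up to a null set, which is again a contradiction. ∎

**Proposition 11.** *Let $\Lambda=\varepsilon^{-\ell+\eta}$. For $h$ small, all $\tau\in\mathbb R$ and all $f\in D(A)\cap\mathsf G^\perp$,*
$$\|f\|^2\le\Lambda\big(\|(A-i\tau)f\|^2+\mathcal D(f)\big).$$

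*Proof.* Let $\sigma=\tau/h$. Let $\mathcal E(f)$ be the integral defining $\mathcal E_{\sigma,b}(f)$, now taken over $\mathsf E$ against $\mu$. Then $\mathcal E_{\sigma,b}\le\varepsilon^{-b}\mathcal E$ for every $b$, and
$$\mathcal E(f)\le Ch^{-2}\big(\|(A-i\tau)f\|^2+\mathcal D(f)\big).$$
It is thus enough to prove that $\|f\|^2\le C\varepsilon^{-\ell+3\eta}\mathcal E(f)$.

We compare the weight with constants on layers, in the spirit of [9]. Cover $\mathsf E$ by finitely many layers $\{a-\eta\le U<a\}$ and apply Lemma 10 to each. Use also $(\mathrm P_{a_j+\eta})$ on $R_j$. For every $f\in D(A)$, this gives
$$\|f\|^2\le C\varepsilon^{-\ell+4\eta}\mathcal E(f)+C\varepsilon^{-\eta}\mathsf m(f),\qquad\min(1,\sigma^2)\,\mathsf m(f)\le C\varepsilon^{-\eta}\mathcal E(f).\tag{10}$$
This settles the case $|\sigma|\ge1$.

If $|\sigma|\le1$ and $f\perp\mathsf G$, let $g\in\mathsf G$ have the same means $m_j$ as $f$. By (10),
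$$\|f\|^2+\|g\|^2=\|f-g\|^2\le C\varepsilon^{-\ell+4\eta}\big(\mathcal E(f)+\sigma^2\|g\|^2+\|g'\|^2\big).$$
By (8), the last term is absorbed by the left-hand side. By (8) and (10), $\sigma^2\|g\|^2\le C\varepsilon^{-\eta}\mathcal E(f)$. ∎

### 4.3 The resolvent

As in [6], we reduce the problem to a finite dimensional one. Let $\pi_{\mathsf G}$ be the orthogonal projection on $\mathsf G$, and let $S=A|_{\mathsf G}$. On $\mathsf G\oplus\mathsf G^\perp$,
$$A=\begin{pmatrix}0&-S^*\\ S&\hat A\end{pmatrix}.$$
The operator $\hat A$ is m-accretive, since $0\oplus\hat A$ differs from $A$ by a bounded skew-adjoint operator.

**Proposition 12.** *For $h$ small and $|\operatorname{Re}z|\le\varepsilon^\ell$, the inverse $\hat R(z)=(\hat A-z)^{-1}$ exists and has norm at most $5\Lambda$. If moreover $|z|\ge\varepsilon^\ell/2$, then*
$$(A-z)^{-1}=\hat R(z)(I-\pi_{\mathsf G})-z^{-1}\big(\pi_{\mathsf G}+O(\varepsilon^\eta)\big)=O(\varepsilon^{-\ell}).\tag{11}$$

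*Proof.* Let $(\hat A-z)f=u$. Then $\mathcal D(f)\le|\langle u,f\rangle|+\varepsilon^\ell\|f\|^2$. By (9), $\|S^*f\|^2\le\delta^2\mathcal D(f)$, so Proposition 11 gives
$$\|f\|^2\le2\Lambda\big(\|u\|^2+\varepsilon^{2\ell}\|f\|^2+\mathcal D(f)\big).$$
Since $\Lambda\varepsilon^\ell\to0$, we deduce
$$\|f\|^2\le4\Lambda\big(\|u\|^2+|\langle u,f\rangle|\big),\qquad\mathcal D(f)\le\|u\|^2+2|\langle u,f\rangle|.\tag{12}$$
In particular $\|f\|\le5\Lambda\|u\|$. This uniform bound extends the invertibility of $\hat A-z$ from $\operatorname{Re}z<0$ to the whole strip.

Take now $u=Sg$ with $\|g\|=1$. By (9) and (12), $\mathcal D(f)^{1/2}\le3\delta$. Hence
$$\|S^*\hat RS\|\le3\delta^2,\qquad\|\hat RS\|\le4\Lambda^{1/2}\delta=O(\varepsilon^\eta).$$
By PT-symmetry, $\|S^*\hat R\|=O(\varepsilon^\eta)$ too. For $|z|\ge\varepsilon^\ell/2$, the Schur complement $F=-z+S^*\hat RS$ thus satisfies $F^{-1}=-z^{-1}(I+O(\varepsilon^\eta))$. We conclude with
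$$(A-z)^{-1}=\begin{pmatrix}F^{-1}&F^{-1}S^*\hat R\\-\hat RSF^{-1}&\hat R-\hat RSF^{-1}S^*\hat R\end{pmatrix}.\qquad∎$$

## 5 Proofs of Theorems 1, 2 and 3

### 5.1 Proof of Theorem 1

The finiteness of $N(\ell)$ is Corollary 9. By Proposition 12, the spectrum in $\{\operatorname{Re}z\le\varepsilon^\ell\}$ lies in $\{|z|<\varepsilon^\ell/2\}$. Integrating (11) over the boundary of this disc gives $\Pi=\pi_{\mathsf G}+O(\varepsilon^\eta)$. So $\Pi$ has rank $N(\ell)$, which proves item 1.

The restriction $\tilde A$ of $A$ to $\operatorname{Ran}(I-\Pi)$ is m-accretive. By (11), and by the maximum principle inside the disc, its resolvent is $O(\varepsilon^{-\ell})$ on the imaginary axis. Wei's theorem [15, Theorem 1.3] states that an m-accretive operator $\tilde A$ with $\sup_{\tau\in\mathbb R}\|(\tilde A-i\tau)^{-1}\|\le1/\Psi$ satisfies $\|e^{-t\tilde A}\|\le e^{\pi/2-t\Psi}$. This gives the decay rate $\varepsilon^\ell/C$. Replacing $\ell$ by $\ell-\eta$ does not change $\Pi$, and yields item 2.

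In the situation of item 3, $\mathsf X$ is the identity on $\mathsf G$. So $\langle\mathsf Xf,f\rangle=(1+o(1))\|f\|^2$ on $\operatorname{Ran}\Pi$. As in [8, 6], $A$ is self-adjoint on $\operatorname{Ran}\Pi$ for this inner product, and item 3 follows. ∎

### 5.2 Proof of Theorem 2

Let $\Gamma$ be an elliptic caustic and $\eta>0$ be such that $b_\Gamma-a_\Gamma>\ell+3\eta$. By Graves' theorem [14], the level curves of the string function of an ellipse are the confocal ellipses. So, for small $q_n\downarrow0$, the curves $\Gamma_n=\{Q=q_n\}$ are caustics with top $b_\Gamma$. The sets $K_n=T^+_{\Gamma_{n+1}}\setminus T^+_{\Gamma_n}$ are disjoint, $b_\Gamma$-invariant, and of positive measure.

Take $\chi$ as in Section 4.1, evaluated at $U-b_\Gamma$, and set $\phi_n=\chi\mathbf 1_{K_n}$. Each $K_n$ is a union of chords of the outer ellipse of the collar. For large $n$, each of these chords spends a length bounded from below in $\{U<a_\Gamma+\eta\}$. Therefore, uniformly in large $n$,
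$$\int_{K_n}\chi'^2d\mu\le C\varepsilon^{\ell+\eta}\|\phi_n\|^2 .$$

We now use the entropy argument of Donsker and Varadhan [4]. Let $g_t=e^{-tA}(\phi_n+s)$ with $s>0$. This function lies in $D(A)$ and between two positive constants. Set $\varrho=\mathsf Bg_t/g_t$. Integrating the transport term by parts, and pairing $v$ with $B_xv$, we get
$$\frac d{dt}\int\phi_n^2\log g_t\,d\mu=\int_{K_n}2(v\cdot\nabla U)_+\big[\chi^2(\varrho-1)-(\chi^2-h\chi\chi')\log\varrho\big]d\mu .$$
For $k\ge1$ we have $\varrho-1-k\log\varrho\ge-(k-1)^2$. So the bracket is at least $-h^2\chi'^2$. For small $h$, the derivative is thus at least $-\lambda\|\phi_n\|^2$, where $\lambda=\varepsilon^\ell/4$.

Apply Jensen's inequality to $g_t/\phi_n$ and the probability measure $\phi_n^2\mu/\|\phi_n\|^2$, and let $s\to0$. This gives $\langle\phi_n,e^{-tA}\phi_n\rangle\ge e^{-\lambda t}\|\phi_n\|^2$ for all $t\ge 0$. By Laplace transform,
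$$\langle\phi_n,(\lambda+A)^{-k}\phi_n\rangle\ge(2\lambda)^{-k}\|\phi_n\|^2\qquad(k\ge1).$$
The $\phi_n$ are orthogonal, so the essential norm of $(\lambda+A)^{-k}$ is at least $(2\lambda)^{-k}$. Hence the essential spectral radius of $(\lambda+A)^{-1}$ is at least $1/(2\lambda)$. It follows that $A-z$ is not Fredholm for some $z$ with $|z+\lambda|\le2\lambda$, and then $|z|<\varepsilon^\ell$. ∎

### 5.3 Proof of Theorem 3

We surround a caustic by level curves shaped like a ratchet. They can turn type $+$ into type $-$ in one bounce, but not the reverse.

**Step 1. The level curves.** Let $\Gamma$ be an analytic oval which is not an ellipse, such that $\Delta$ contains the unit disc and lies in the concentric disc of radius 2. In polar coordinates $(r,\varphi)$, for large $r$,
$$\arcsin(1/r)\le\omega\le\arcsin(2/r),\qquad\nabla Q=2\mathbf n(\varphi)+O(1/r).$$
Let $\mathsf s$ be smooth and $2\pi$-periodic, with $\min\mathsf s'=-1$ and $\max\mathsf s'=6$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $L>0$ and an integer $n$, set
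$$W=Q+n^{-1}\chi_0(Q-L)\,\mathsf s(n\varphi)\qquad\text{on }\{0<Q\le L+4\}.$$
The angle $\vartheta$ from $\nabla Q$ to $\nabla W$ vanishes for $Q\le L$. For $Q\ge L$,
$$\vartheta=\frac{\chi_0(Q-L)\,\mathsf s'(n\varphi)}{2r}+O(r^{-2})+O(n^{-1}).$$
Fix $L$ large, and then $n$ large. The level curves of $W$ then foliate a closed annulus $\mathcal A$, bounded by $\Gamma$ and $\{W=L+3\}$, and the following hold.

(a) On $\mathcal A\setminus\Gamma$, we have $\vartheta>-\omega$ and $|\vartheta|<\pi/2-\omega$.

(b) On $\{W=L+2\}$, the function $\vartheta-\omega$ takes both signs.

(c) No curve $\{W=w\}$ with $L+2\le w\le L+3$ is convex. Indeed, the Hessian of $W$ on its unit tangent $v$ is $n\,\mathsf s''(n\varphi)(v\cdot\mathbf t(\varphi))^2/r^2+O(1)$, which takes both signs.

We shrink the figure so that it fits in a prescribed disc of $\mathsf M$, keeping the labels $Q$ and $W$ of the curves. This changes no angle.

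**Step 2. The potential.** Let $\lambda_r\geq0$ be smooth, with zero set $\mathcal A$. Let $G$ be smooth with $G'>0$ on $(0,\infty)$, and $G(w)=w^{2/3}$ near $0$. By Lemma 1, $G(W)$ extends from $\mathcal A$ to a Morse function $U$ on $\mathsf M$. We choose the extension with a single critical point in $\Delta$, a minimum of value $-1/4$, and with two saddle points and one maximum elsewhere. Then (R) holds and $m_0=1$. The caustics and their collars do not depend on $G$.

Suppose that $\Gamma'=\{Q=q\}$ is a caustic, with $0<q<L$. By analyticity, the gradient of its string function is parallel to $\nabla Q$ on the whole exterior of $\Gamma'$. So its collar contains $\{q<Q<L\}$. By Corollary 9, such caustics cannot accumulate on $\Gamma$. Fix $q_0\in(0,L)$ such that there is no caustic in $\{0<Q\le q_0\}$, and choose $G$ with
$$G(q_0)=1,\qquad G(L+2)=1+\eta,\qquad G(L+3)=3 .$$
Here $\eta>0$ is a small absolute constant. By (c), $\Gamma$ has depth in $[1,1+\eta]$, and every other caustic has depth at most $\eta$.

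Below, $x\lesssim y$ means $x\le C\varepsilon^{-c\eta}y$ for small $h$, with $c$ an absolute constant. We write $x\approx y$ for the two-sided bound, and $\mathcal O(y)$ for a quantity of modulus $\lesssim y$.

Apply Theorem 1 with $\ell=2\eta$. The spectrum in $\{\operatorname{Re}z\le\varepsilon^{2\eta}\}$ consists of three eigenvalues. By (2), $0$ is simple and the two others have modulus $\approx\varepsilon$.

Let $\psi_\pm=\chi(U-1)\mathbf 1_{T_\Gamma^\pm}$, with $\chi$ as in Section 4.1, and let $\phi_\pm=\psi_\pm/\|\psi_\pm\|$. Then
$$\mathsf X\phi_+=\phi_-,\quad\|\psi_\pm\|\approx1,\quad\|A\phi_\pm\|=\|A^*\phi_\pm\|\lesssim\varepsilon^{1/2},\quad\mathsf w:=\frac{\langle\phi_\pm,1\rangle^2}{\mu(\mathsf E)}\approx\varepsilon^{1/4}.$$

**Step 3. Transitions between the two traps.** Let $t=\varepsilon^{-1/2}$ and $k_{ij}=\langle\phi_i,e^{-tA}\phi_j\rangle\ge0$. We claim that
$$k_{-+}\lesssim\varepsilon,\qquad k_{+-}\gtrsim\varepsilon^{1/2}.\tag{13}$$
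The measure $\mu$ is invariant and the speed is at most $1$. Sampling the path at times spaced by $\eta/\|\nabla U\|_\infty$, we get for each fixed level $a$
$$\int\mathbb P_p(Z\text{ visits }\{U\ge a\}\text{ before }t)\,d\mu(p)\lesssim t\varepsilon^a.\tag{14}$$

*Upper bound.* Consider a bounce in $\mathcal A$ of a particle of type $-$. By (a), its angle before the bounce satisfies $\vartheta-\pi/2<\xi<-\omega$. By (1) and (a), its new angle lies in $(\pi-\omega,2\pi-\omega)$. So the particle either still has type $-$, or is heading towards $\Delta$. In the second case $U$ decreases along its flight, by (a), and it reaches $\Delta$ without a jump.

Consider a path from $\{\phi_->0\}$ to $\{\phi_+>0\}$ which stays below the level $3$. By the above, it visits $\Delta$. By invariance of the traps, it reaches the level $1$ both before and after that visit.

Start now from any point over $\Delta$. Until the level $1$ is reached, the line of the particle meets $\Delta$. At each upward crossing of the level $\eta$, the particle flies on to the level $1$ with probability $\varepsilon^{1-\eta}$. Otherwise it bounces and returns to $\Delta$. There are at most $Ct$ such crossings before time $t$, so the level $1$ is reached with probability $\lesssim t\varepsilon$. By (14) and the strong Markov property,
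$$k_{-+}\lesssim t\varepsilon^3+(t\varepsilon)^2\lesssim\varepsilon .$$

*Lower bound.* At a point where $\vartheta=\omega$, the ray directed by $-\nabla U$ is tangent to $\Gamma$, and $U$ has negative derivative along it before the point of tangency. By (b), we can therefore choose $x^*\in\{W=L+2\}$, with $\vartheta$ slightly larger than $\omega$, and $s_0>0$ as follows. For $v^*=-\nabla U(x^*)/|\nabla U(x^*)|$, the flight of length $s_0$ from $(x^*,v^*)$ has $v\cdot\nabla U<0$ throughout and ends in $T_\Gamma^-\cap\Omega_\eta$.

The involution $\iota(x,v)=(x,-B_xv)$ fixes $(x^*,v^*)$. Let $O\subset\{1<U<1+2\eta\}$ be a small $\iota$-invariant neighbourhood of this point, on which the same flight property holds and $|v\cdot\nabla U|$ is bounded from below.

Set $Jf=2(v\cdot\nabla U)_+\mathsf B(\mathbf 1_Of)$. Then $e^{-s(A+J)}$ is the semigroup of the process killed at its first bounce into $O$. Since $\iota O=O$, we have $(A+J)^*=\mathsf X(A+J)\mathsf X$. Let $f_s=e^{-s(A+J)}\psi_-$. Duhamel's formula and positivity give
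$$\langle\psi_+,e^{-tA}\psi_-\rangle\ge\int_0^t\langle\mathsf Xf_{t-s},Jf_s\rangle\,ds=\int_0^t\!\!\int_O2|v\cdot\nabla U|\,(f_{t-s}\circ\iota)\,f_s\,d\mu\,ds .$$
Let $p\in O$ and $s_0/h\le s\le t$. Then $1-f_s(p)$ is at most the probability of reaching the level $1-\eta$ before time $t$, starting from the end of the flight from $p$. Flights preserve $dx\,d\nu$, and this one ends in $\Omega_\eta$. So (14) yields
$$\int_O(1-f_s)\,dx\,d\nu\lesssim t\varepsilon=\varepsilon^{1/2}.$$
As $0\le f_s\le1$, the inner integral above is $\gtrsim\varepsilon$ for $s\in[s_0/h,\,t-s_0/h]$. This proves (13).

**Step 4. The two eigenvalues.** Let $\Pi$ be the projection on the three small eigenvalues. The spectral projection $\Pi_0$ of $0$ is the orthogonal projection on the constants. Set $\Pi'=\Pi-\Pi_0$. By (11),
$$(I-\Pi)\phi_\pm=\frac1{2\pi i}\oint_{|z|=\varepsilon^{2\eta}/2}z^{-1}(A-z)^{-1}A\phi_\pm\,dz=\mathcal O(\varepsilon^{1/2}),$$
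and the same holds for $\Pi^*$. Hence $\langle\phi_i,(I-\Pi)\phi_j\rangle=\mathcal O(\varepsilon)$. Using also item 2 of Theorem 1, we obtain
$$\langle\phi_i,\Pi'\phi_j\rangle=\delta_{ij}-\mathsf w+\mathcal O(\varepsilon),\qquad\langle\phi_i,e^{-tA}\Pi'\phi_j\rangle=k_{ij}-\mathsf w+\mathcal O(\varepsilon).$$
Both matrices are real. By PT-symmetry, each has two exactly equal diagonal entries. The first is invertible, so $\Pi'\phi_+$ and $\Pi'\phi_-$ form a basis of $\operatorname{Ran}\Pi'$.

Let $f=\Pi'(c_+\phi_++c_-\phi_-)$ be an eigenfunction with eigenvalue $z$, and let $\zeta=e^{-tz}$. Then $|1-\zeta|\approx\varepsilon^{1/2}$. The equations $\langle\phi_\pm,(e^{-tA}-\zeta)f\rangle=0$ read
$$\begin{pmatrix}\mathsf a&\mathsf b\\\mathsf c&\mathsf a\end{pmatrix}\begin{pmatrix}c_+\\c_-\end{pmatrix}=0,$$
where, by (13),
$$\mathsf b=k_{+-}-(1-\zeta)\mathsf w+\mathcal O(\varepsilon),\qquad\mathsf c=-(1-\zeta)\mathsf w+\mathcal O(\varepsilon).$$
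Thus $\mathsf a^2=\mathsf b\mathsf c$. Recall that $k_{+-}\gtrsim\varepsilon^{1/2}$, while $|1-\zeta|\mathsf w\approx\varepsilon^{3/4}$. If $z$ were real, then $\mathsf a$ would be real and, for $\eta$ small enough, $\mathsf b>0>\mathsf c$. This is impossible. So the two eigenvalues are non-real, hence conjugate and simple.

Finally, $|c_-/c_+|=|\mathsf c/\mathsf b|^{1/2}\lesssim\varepsilon^{1/8}$ and $\|\Pi_0\phi_+\|=\mathsf w^{1/2}\approx\varepsilon^{1/8}$. Normalizing $c_+=1$, we get $f=\phi_++\mathcal O(\varepsilon^{1/8})$. The function $\mathsf X\bar f$ is an eigenfunction of $A^*$ for $\bar z$, and $\langle\mathsf X\phi_+,\phi_+\rangle=0$. Therefore
$$\|\Pi_z\|=\frac{\|f\|^2}{|\langle\mathsf X\bar f,f\rangle|}\gtrsim\varepsilon^{-1/8}=e^{1/(4h)}.$$
Taking $\eta$ small enough gives all the assertions of Theorem 3, with $c=4\eta$. ∎

## Appendix A

We prove Lemma 1. Let $x$ be close to a point of $\Gamma$ where $\kappa>0$. The function $\varphi\mapsto x\cdot\mathbf n(\varphi)-p(\varphi)$ has a unique maximum point, and the maximum is the signed distance $d(x)$ to $\Gamma$. For $x\in\Gamma$, the second derivative there is $-1/\kappa$.

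By the Morse lemma with parameters, this function equals $d(x)-s^2$ in a local coordinate $s$. Here $d\varphi=j(x,s)\,ds$, with $j$ smooth and $j(x,0)=\sqrt{2\kappa}$ on $\Gamma$. For small $d>0$ we obtain
$$Q=d^{3/2}\int_{-1}^1(1-s^2)\,j(x,s\sqrt d)\,ds .$$
The integral is a smooth even function of $\sqrt d$. By Whitney's theorem on even functions, it is a smooth function of $(x,d)$. On $\Gamma$ it equals $\frac43\sqrt{2\kappa}$, and the lemma follows. ∎

## Appendix B

We prove Lemma 6. A *word* is a family $\mathsf W_{\mathbf q}=\Theta_{q_n}^{\pm1}\circ\dots\circ\Theta_{q_1}^{\pm1}$, $\mathbf q\in I^n$, with fixed signs. There are countably many words.

Fix $y,y'\in Y$. By transitivity, the images of the maps $\mathbf q\mapsto\mathsf W_{\mathbf q}(y)$ cover $Y$. By Sard's theorem, one of these maps has a regular point. Composing with a further word, we may assume that $\mathbf q\mapsto\mathsf W_{\mathbf q}(y)$ is a submersion at some $\mathbf q_0$, with value $y'$.

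Then $(\mathbf q,x)\mapsto(x,\mathsf W_{\mathbf q}x)$ is a submersion at $(\mathbf q_0,y)$. Let $\mathcal N$ be a small neighbourhood of this point. There are neighbourhoods $O$ of $y$ and $O'$ of $y'$ such that
$$\int_O\int_{O'}|F(x)-F(x')|^2dx'dx\le C\int_{\mathcal N}|F(\mathsf W_{\mathbf q}x)-F(x)|^2dx\,d\mathbf q .$$
Apply the triangle inequality along the word, and change variables in each term. The right-hand side is then at most $C\int_{I_1}\int_{Y_1}|F\circ\Theta_q-F|^2$, for suitable compact sets $I_1$ and $Y_1$. Covering $Y_0\times Y_0$ by finitely many sets $O\times O'$ proves the inequality.

This argument uses finitely many words, each near one point. It only involves the inverse function theorem and bounds on Jacobians. Its neighbourhoods and constants can therefore be chosen uniformly under $C^1$-small perturbations of $\Theta$, the inverses being understood as local inverses. ∎

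## References

[1] S. Agrawal, J. Bierkens, K. Kamatani, and G. O. Roberts. Transient regime of piecewise deterministic Monte Carlo algorithms. arXiv:2509.16062, 2025.

[2] J.-F. Bony and L. Michel. Real diffusion with complex spectral gap. arXiv:2310.04203, 2023.

[3] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.*, 113:855–867, 2018.

[4] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA*, 72:780–783, 1975.

[5] A. Glutsyuk. On curves with Poritsky property. arXiv:1901.01881, 2019.

[6] A. Guillin and B. Nectoux. Low lying eigenvalues and convergence to the equilibrium of some Piecewise Deterministic Markov Processes generators in the small temperature regime. *Ann. Henri Poincaré*, 21:3575–3608, 2020.

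[7] D. Han-Kwan and M. Léautaud. Geometric analysis of the linear Boltzmann equation I. Trend to equilibrium. *Ann. PDE*, 1:3, 2015.

[8] F. Hérau, M. Hitrik, and J. Sjöstrand. Tunnel effect and symmetries for Kramers–Fokker–Planck type operators. *J. Inst. Math. Jussieu*, 10:567–634, 2011.

[9] R. A. Holley, S. Kusuoka, and D. W. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 83:333–347, 1989.

[10] D. Le Peutrec, L. Michel, and B. Nectoux. Eyring–Kramers type formulas for some piecewise deterministic Markov processes. arXiv:2202.01465, 2022.

[11] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 32:1333–1361, 2022.

[12] H. Poritsky. The billiard ball problem on a table with a convex boundary – an illustrative dynamical problem. *Ann. of Math.*, 51:446–470, 1950.

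[13] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180:171–188, 1973.

[14] S. Tabachnikov. *Geometry and Billiards*. American Mathematical Society, 2005.

[15] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 64:507–518, 2021.
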